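# Approximability of Stochastic Multidimensional Knapsack Problems with Gamma Sizes in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of dimensions is part of the input, the deterministic multidimensional knapsack problem is hard to approximate within any constant factor. We ask whether this remains true for gamma distributed sizes under one joint probabilistic constraint. We fix the probability level $q$ and an upper bound $K$ on the ratio of capacity to scale parameter. For independent sizes we give a randomized polynomial-time approximation scheme for any number of dimensions. If the dimensions share gamma factors in an arbitrary way, we give a quasi-polynomial scheme and determine the limit of polynomial time. Under the randomized exponential time hypothesis, and for $K\ge\max\{2,-\ln(1-q)\}$, the supremum of the attainable ratios is
$$p_qE_1(K)/\ln(1/q),$$
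where $E_1$ is the exponential integral and $p_q$ is the shape of the standard gamma distribution with $q$-quantile $K$. The algorithms do not enlarge the capacities. They keep the level $q$ exactly if the constraint can be tested exactly, and up to an inverse polynomial tolerance otherwise. For independent normal, Poisson, or binomial sizes, no polynomial-time scheme exists unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

**Keywords:** probabilistic constraints; multidimensional knapsack problem; multivariate gamma distribution; approximation scheme; hardness of approximation

## 1 Introduction.

In the multidimensional knapsack problem we look for a most valuable set of items that respects $m$ capacities. Its difficulty is governed by $m$. For fixed $m$ there is a polynomial-time approximation scheme (PTAS), due to Frieze & Clarke [10]. For unbounded $m$ the problem contains the independent set problem, and no constant ratio is attainable unless $\mathcal P=\mathcal{NP}$ (see Zuckerman [21], and Bringmann et al. [5] for recent results).

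Yoda & Prékopa [20] studied the version in which the sizes are independent random variables and all capacities must hold simultaneously with probability at least $q$. Extending the one-dimensional work of Fortz & Poss [9], they obtained convex relaxations for gamma, normal, Poisson, and binomial sizes, under conditions on the parameters. In their model all dimensions draw on a single allowance for failure. It is therefore natural to ask whether the number of dimensions still governs the difficulty.

For gamma sizes with a bounded ratio $K$ of capacity to scale, it does not. What matters is the dependence between the dimensions. For fixed $q$ and $K$ we prove the following, with approximation understood as in section 2.1.

- The gap of the relaxation in [20] has a bound that does not involve $m$ (Theorem 3.1).
- There is a PTAS for unbounded $m$ if the sizes are independent, even with unequal scales. More generally, there is one if each gamma factor affects a bounded number of dimensions. For arbitrary sharing of factors there is a quasi-polynomial scheme (Theorem 3.2).
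- For arbitrary sharing and $K\ge\max\{2,-\ln(1-q)\}$, the polynomial-time threshold is exactly $p_qE_1(K)/\ln(1/q)$, assuming the randomized exponential time hypothesis (Corollary 3.2).

The other three distributions of [20] admit no PTAS even with fixed capacities, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Under the same assumption the bound $K$ cannot be dropped (Theorem 3.5). This bound is a real restriction: it forces large feasible sets to consist mostly of items with small shapes, which are usually tiny but occasionally large. The exponents of our schemes grow rapidly with $K$, so their interest is theoretical.

Approximation schemes for one probabilistic capacity constraint were given by Goel & Indyk [11], Goyal & Ravi [12], Li & Yuan [16], and De [8], either for special distributions or with a relaxed capacity or probability level. To our knowledge, earlier schemes need a fixed number of dimensions. Klimm et al. [14] studied the related problem of packing under one convex quadratic constraint, and gave a constant ratio and a proof of APX-hardness.

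We use several known ideas. The rounding in section 3.1 is the pipage method of Ageev & Sviridenko [1], in a form close to that of [14]. Guessing valuable items and discarding the remaining heavy ones follows Kulik et al. [15]. Enumerating small samples of an unknown solution follows Lipton et al. [17] and Barman [3]. Compound Poisson descriptions of loads appear in [16], and functions whose gradients have a small description are central in Chatterjee & Dembo [6]. The main new step is Lemma 3.1, which gives such a description for the joint probability with no dependence on $m$.

Section 2 states the model and its basic estimates. Section 3 contains the results and their proofs. Section 4 gives numerical values of the threshold.

## 2 Formulations of the problem.

### 2.1 Stochastic multidimensional knapsack problem with gamma factors.

We are given $n$ items with values $v_j>0$, capacities $W_1,\dots,W_m>0$, and $L$ factors. Let $\gamma_{lj}\sim\mathrm{Gamma}(p_{lj},1)$ be independent, with shapes $p_{lj}\ge0$. Shape $0$ stands for the constant $0$. The size of item $j$ in dimension $i$, also called row $i$, is
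$$\xi_{ij}=\sum_{l=1}^L\theta_{il}\gamma_{lj},\qquad \theta_{il}\ge0 .$$
We write $v(S)=\sum_{j\in S}v_j$, and similarly for other quantities. The problem is
$$\text{maximize } v(S)\quad\text{subject to}\quad \mathbb P\Big(\sum_{j\in S}\xi_{ij}\le W_i\ \text{ for } i=1,\dots,m\Big)\ge q. \tag{2.1}$$
Its optimal value is $\mathrm{OPT}$. The data are rational, with encoding length $N$. We may assume that each factor has some $\theta_{il}>0$ and each item has some $p_{lj}>0$. Let $\Delta$ be the largest number of rows that one factor affects. The model includes three cases of interest.

(a) One factor for each row gives independent sizes $\xi_{ij}\sim\mathrm{Gamma}(p_{ij},\theta_i)$. This is the model of [20], and $\Delta=1$.

(b) One factor for each pair $(i,j)$ gives independent gamma sizes with arbitrary shapes and scales. Again $\Delta=1$.

(c) A 0-1 matrix $(\theta_{il})$ gives each item the multivariate gamma distribution of Prékopa & Szántai [19].

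Unless stated otherwise, rational numbers $q\in(0,1)$ and $K>0$ are fixed, and we assume
$$K_l:=\min\{W_i/\theta_{il}:\theta_{il}>0\}\le K\qquad\text{for } l=1,\dots,L. \tag{2.2}$$

The probability in (2.1) is in general a high-dimensional integral, so we adopt the following convention. An *$\alpha$-approximation algorithm* receives an instance and a tolerance $\omega>0$. With probability at least $2/3$ it returns a set of value at least $\alpha\,\mathrm{OPT}$ that satisfies the constraint at level $q-\omega$. Running times are stated up to a factor polynomial in $1/\omega$.

Our algorithms need the tolerance only in their last step. Each one builds a list of sets that contains a good, *exactly feasible* set. It then estimates the probability of each listed set within $\omega/2$ by simulation, and returns the most valuable set whose estimate is at least $q-\omega/2$. If an exact feasibility test is available, it replaces this step and the output is feasible.

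### 2.2 Reformulation in terms of risks.

Let $P(p,\lambda)=\mathbb P(\mathrm{Gamma}(p,1)\le\lambda)$ and $E_1(\lambda)=\int_\lambda^\infty x^{-1}e^{-x}dx$. For $\lambda>0$,
$$\frac{1-P(p,\lambda)}p=\frac1{\Gamma(1+p)}\int_\lambda^\infty x^{p-1}e^{-x}dx\ \longrightarrow\ E_1(\lambda)\qquad(p\to0+). \tag{2.3}$$
For $p\le1$ this quotient is at most $2(E_1(\lambda)+1)$, because $x^p\le1+x$. Put
$$B=\ln(1/q),\qquad \kappa=E_1(K),\qquad T_l(u)=\frac{E_1(K_lu)}{E_1(K_l)},\qquad T(u)=\frac{E_1(Ku)}{\kappa}.$$
The function $z\mapsto E_1(e^z)=\int_z^\infty\exp(-e^x)\,dx$ is a tail integral of a logconcave function, so it is logconcave. Together with (2.2) this gives
$$T_l(u)\le T(u)\quad\text{for }0<u\le1,\qquad T_l(1)=T(1)=1. \tag{2.4}$$
The integral $I(u):=\int_0^uT(x)\,dx$ is finite and tends to $0$ with $u$.

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^m$ and $|\cdot|$ for the sum norm on $\mathbb R^L$. Define $b_l\in\mathbb R^m_+$ by $b_{il}=K_l\theta_{il}/W_i$, so that $\|b_l\|=1$. For $\mu\in\mathbb R_+^L$, let $Z_l$ be independent gamma variables with shapes $\mu_l/E_1(K_l)$ and scales $1/K_l$, and put
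$$Y_\mu=\sum_l Z_lb_l,\qquad G(\mu)=\mathbb P(\|Y_\mu\|\le1).$$
The *risk vector* $a_j\in\mathbb R^L_+$ of item $j$ has entries $p_{lj}E_1(K_l)$, and its *risk* is $w_j=|a_j|$. A set $S$ is feasible if and only if $G(a(S))\ge q$.

We use the standard representation of a gamma variable by a Poisson process (see Kingman [13]). The variable $Z_l$ is the sum of the points, called jumps, of a Poisson process on $(0,\infty)$ in which the expected number of points above $u$ is $\mu_lT_l(u)$.

**Lemma 2.1.** *For $\mu,\mu'\in\mathbb R^L_+$ we have the following.*

1. $G(\mu+\mu')\le G(\mu)e^{-|\mu'|}$. *In particular, every feasible set has $w(S)\le B$.*
2. $G(\mu)\ge P(|\mu|/\kappa,K)$.
3. $\mathbb P(u<\|Y_\mu\|\le u')\le(|\mu|/\kappa)\ln(u'/u)$ *for* $0<u<u'$.
4. $\mathbb E\sum_l\min(Z_l,h)\le|\mu|\,I(h)$ *for* $0<h\le1$.

*Proof.* 1. The vector $Y_{\mu+\mu'}$ is a sum of independent copies of $Y_\mu$ and $Y_{\mu'}$. For its norm to be at most $1$, the first must have norm at most $1$ and the second must have no jump above $1$. The number of such jumps is Poisson with mean $|\mu'|$.

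2. We have $\|Y_\mu\|\le\sum_lZ_l$. Compare this sum with a gamma variable of shape $|\mu|/\kappa$ and scale $1/K$. Each has no jump above $1$ with probability $e^{-|\mu|}$, independently of its other jumps. The jumps in $(0,1]$ have tail intensities $\sum_l\mu_l(T_l(u)-1)$ and $|\mu|(T(u)-1)$, respectively, and the first is at most the second by (2.4). Construct both processes by applying the inverse tail functions to one unit-rate Poisson process. Then each jump of the first is at most the corresponding jump of the second.

3. Let $c=u'/u$. The density of $c\cdot\mathrm{Gamma}(p,1)$ is at least $c^{-p}$ times that of $\mathrm{Gamma}(p,1)$. The total shape $\tau$ of the $Z_l$ is at most $|\mu|/\kappa$. Hence
$$\mathbb P(\|Y_\mu\|\le u)=\mathbb P(\|cY_\mu\|\le u')\ge c^{-\tau}\,\mathbb P(\|Y_\mu\|\le u'),$$
and it remains to note that $1-c^{-\tau}\le\tau\ln c$.

4. The variable $\min(Z_l,h)$ is at most the sum of $\min(u,h)$ over the jumps $u$ of $Z_l$. That sum has mean $\mu_l\int_0^hT_l$. Now apply (2.4). □

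## 3 Approximability of the stochastic multidimensional knapsack problem.

### 3.1 Gap result for the convex relaxation.

Consider case (a), and put $\phi_i(p)=-\ln P(p,W_i/\theta_i)$. Theorem 3.1 of [20] states that $P(p,\lambda)$ is strictly decreasing and strictly logconcave in $p\ge0$, so $\phi_i$ is increasing and convex. The relaxation of [20] maximizes $v^Tx$ over $x\in[0,1]^n$ subject to
$$\sum_i\phi_i\Big(\sum_jp_{ij}x_j\Big)\le B.$$
Let $\mathrm{REL}$ be its value, and let $v_{\max}=\max_jv_j$.

**Theorem 3.1.** *In case (a), under (2.2) and for every $m$,*
$$\mathrm{REL}-\mathrm{OPT}\le\frac2\kappa\sqrt{B\,v_{\max}\,\mathrm{REL}}+v_{\max}.$$

*Proof.* By (2.3) and convexity, $\phi_i(p)\ge\kappa p$. In the expansion
$$P(p,\lambda)=\frac{\lambda^pe^{-\lambda}}{\Gamma(p+1)}\sum_{k\ge0}\frac{\lambda^k}{(p+1)\cdots(p+k)}$$
the series has logconvex terms and is therefore logconvex in $p$. Hence $\phi_i''(p)\le(\ln\Gamma)''(p+1)\le\pi^2/6<2$.

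Let $x$ solve the relaxation, and let $\delta>0$. Since $\sum_{i,j}p_{ij}x_j\le B/\kappa$, the coordinates $x_j$ with $\max_ip_{ij}>\delta$ add up to at most $B/(\kappa\delta)$. Put $y_j=0$ for these items and $y_j=x_j/(1+\delta/\kappa)$ for the others.

Select the items independently with probabilities $y_j$, and let $U_i$ be the total shape selected in row $i$. Then $\operatorname{Var}U_i\le\delta\,\mathbb EU_i$. Taylor's formula and convexity give
$$\mathbb E\phi_i(U_i)\le\phi_i(\mathbb EU_i)+\delta\,\mathbb EU_i\le(1+\delta/\kappa)\,\phi_i(\mathbb EU_i)\le\phi_i\Big(\sum_jp_{ij}x_j\Big).$$
Thus $\Phi(y):=\sum_i\mathbb E\phi_i(U_i)\le B$.

The function $\Phi$ is multilinear and nondecreasing, and its mixed second derivatives are nonnegative because the $\phi_i$ are convex. It is therefore concave in each direction $v_ke_j-v_je_k$. While two coordinates of $y$ are fractional, we can move along such a line until one becomes integral, keeping $v^Ty$ fixed and not increasing $\Phi$. Rounding the last fractional coordinate down gives a feasible set. Hence
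$$\mathrm{OPT}\ge v^Ty-v_{\max}\ge\mathrm{REL}-\frac\delta\kappa\,\mathrm{REL}-\frac{Bv_{\max}}{\kappa\delta}-v_{\max}.$$
Take $\delta=\sqrt{Bv_{\max}/\mathrm{REL}}$. □

### 3.2 Approximation schemes for the gamma distribution.

We return to the general model, where we do not rely on convexity. Instead we compare two solutions through a small family of linear functions.

**Lemma 3.1.** *For each $\eta\in(0,1)$ there are constants $C,r,h>0$, depending only on $q,K,\eta$, for which the following holds. One can compute in polynomial time a finite set $\mathcal F\subset[0,C]^L$ of rational vectors that contains the all-ones vector and has these properties.*

1. *If $\mu,\mu'\in\mathbb R_+^L$ and $|\mu|,|\mu'|\le B$, then*
$$G(\mu')\ge G(\mu)-\max_{f\in\mathcal F}\langle f,\mu'-\mu\rangle-\eta\,|\mu'-\mu|. \tag{3.1}$$
2. *The number $\Pi$ of distinct restrictions of $\mathcal F$ to any set of at most $\nu$ coordinates satisfies*
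$$\ln(2\Pi)\le D(\nu):=2+r\min\{\ln(L+1),\ \Delta\ln(1+\nu\Delta/h)\}.$$

*Proof.* We begin with the gradient of $G$. For $y\ge0$ with $\|y\|<1$, the room left for factor $l$ is
$$\sigma_l(y)=\min\{(1-y_i)/b_{il}:b_{il}>0\}\in[\,1-\|y\|,\,1\,].$$
Write $Y=Y_\mu$, where $|\mu|\le B$. By Lemma 2.1(3), $\|Y\|$ has no atom at $1$ and has density at most $2B/\kappa$ on $[1/2,1]$. It follows that $G$ is continuous on the closed orthant. On the open orthant it is smooth, being an integral of gamma densities over a fixed set.

Increasing $\mu_l$ by $t$ adds an independent gamma variable to $Z_l$, so
$$G(\mu)-G(\mu+te_l)=\mathbb E\big[\,1-P\big(t/E_1(K_l),\,K_l\sigma_l(Y)\big);\ \|Y\|<1\big].$$
We have $T_l(\sigma_l(Y))\le T(1-\|Y\|)$, which is integrable on $\{\|Y\|<1\}$. By (2.3) and dominated convergence,
$$g_l(\mu):=-\partial_lG(\mu)=\mathbb E\big[T_l(\sigma_l(Y));\ \|Y\|<1\big]. \tag{3.2}$$

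We now construct $\mathcal F$. Take rational numbers $\delta,h\in(0,1/2)$ and an integer $r$, to be chosen below. Form all vectors $h(b_{l_1}+\dots+b_{l_k})$ with $0\le k\le r$, repetitions allowed, and round each coordinate down to a multiple of $h$. Let $\mathcal Y$ consist of the resulting vectors of norm at most $1-\delta$. For $y\in\mathcal Y$ define $f^y\in[0,T(\delta)]^L$ by
$$f^y_l=T_l(\sigma_l(y)).$$

Let $\tilde Y$ be obtained from $\sum_lh\lfloor Z_l/h\rfloor b_l$ by rounding each coordinate down to a multiple of $h$. On the event
$$\mathcal E=\Big\{\|Y\|\le1-\delta,\ \ \sum_l\lfloor Z_l/h\rfloor\le r\Big\}$$
we have $\tilde Y\in\mathcal Y$. Let the random vector $F$ equal $f^{\tilde Y}$ on $\mathcal E$ and $0$ elsewhere. The difference between (3.2) and $\mathbb EF_l$ has three parts.

- The event $1-\delta<\|Y\|<1$ contributes at most $2BI(\delta)/\kappa$, by the density bound.
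- If $\|Y\|\le1-\delta$ and $\mathcal E$ fails, then every $Z_l\le1$ and $\sum_l\min(Z_l,1)>hr$. By Lemma 2.1(4) and Markov's inequality, this event contributes at most $T(\delta)BI(1)/(hr)$.
- On $\mathcal E$ we have $\tilde Y\le Y$ and $1-Y_i\ge\delta$ for all $i$. Hence
$$1\le\sigma_l(\tilde Y)/\sigma_l(Y)\le1+\|Y-\tilde Y\|/\delta.$$
Moreover $|uT_l'(u)|\le1/\kappa$ for all $u>0$, and $\|Y-\tilde Y\|\le h+\sum_l\min(Z_l,h)$. So this event contributes at most $(h+BI(h))/(\kappa\delta)$.

Choose $\delta$, then $h$, then $r$, so that each contribution is at most $\eta/4$. Replace each $f_l^y$ by a nonnegative rational number within $\eta/4$ of it, computed from $K_l$ and $\sigma_l(y)$ alone. Let $\mathcal F$ consist of these vectors, the zero vector, and the all-ones vector, and let $C=T(\delta)+1$.

For every strictly positive $\mu$ with $|\mu|\le B$, the vector $g(\mu)$ is now within $\eta$, in each coordinate, of a convex combination of members of $\mathcal F$. The mean value theorem gives (3.1) for strictly positive $\mu,\mu'$, and continuity gives it in general.

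For property 2, note first that $\mathcal Y$ has at most $(L+1)^r$ members. Also, the restriction of $f^y$ to $\nu$ factors depends only on the entries of $y$ in the at most $\nu\Delta$ rows that these factors affect. At most $r\Delta$ of these entries are nonzero, and each nonzero entry takes one of fewer than $1/h$ values. Hence
$$\Pi\le2+\min\{(L+1)^r,\ (1+\nu\Delta/h)^{r\Delta}\},$$
which gives the claim since $\ln6<2$. □

The next lemma will serve both for sampling an optimal solution and for rounding a fractional one.

**Lemma 3.2.** *Let $t$ be a positive integer. Let $X_1,X_2,\dots$ be finitely many independent random vectors in $\mathbb R_+^L$ with $|X_k|\le1/t$ and $\sum_k\mathbb E|X_k|\le1$. Then*
$$\mathbb E\max_{f\in\mathcal F}\Big|\Big\langle f,\sum_k(X_k-\mathbb EX_k)\Big\rangle\Big|\le C\sqrt{8D(t)/t}.$$

*Proof.* Given $X_k$, let $X_k'$ equal $e_l/t$ with probability $tX_{kl}$ for each $l$, and $0$ with the remaining probability. Do this independently for all $k$. Since $\mathbb E[X'_k\mid X_k]=X_k$, Jensen's inequality allows us to replace $X_k$ by $X_k'$.

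By symmetrization, the expectation is then at most $2\,\mathbb E\max_f|\sum_k s_k\langle f,X_k'\rangle|$, where the $s_k$ are independent random signs. For a finite set $A$ of vectors one has
$$\mathbb E\max_{z\in A}\Big|\sum_ks_kz_k\Big|\le\max_{z\in A}\|z\|_2\,\sqrt{2\ln(2\,\#A)}$$
(see [4] for both facts). Condition on the $X'_k$, and let $\nu$ be the number of them that are nonzero. We obtain the bound $(2C/t)\,\mathbb E\sqrt{2\nu D(\nu)}$. Now $\mathbb E\nu\le t$, and $D$ is concave and nondecreasing. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sqrt{\nu D(\nu)}\le\sqrt{tD(t)}$. □

**Theorem 3.2.** *Fix $q$, $K$, and $\varepsilon>0$. Under (2.2), problem (2.1) has a $(1-\varepsilon)$-approximation algorithm with running time $N^{O(d)}$, where*
$$d=\min\{\Delta\ln(\Delta+1),\ \ln(L+1)\}.$$
*The implied constant depends only on $q,K,\varepsilon$.*

*Proof.* It suffices to obtain the ratio $1-4\varepsilon$ for $\varepsilon<1/4$. Apply Lemma 3.1 with $\eta=q\varepsilon/4$, and put $\beta=q\varepsilon/30$. By the form of $D$, there is an integer $t=O(d)$ with $C\sqrt{8D(t)/t}\le\beta$. Let $k=\lceil t/\varepsilon^2\rceil$.

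The algorithm lists all sets of at most $k$ items. It then runs through all triples $(H,\hat s,\hat\mu)$ in which

- $H$ is a set of $k$ items,
- $\hat s=cw_j$ for some $c,j\in\{1,\dots,n\}$,
- $\hat\mu$ is $\hat s/t$ times a sum of at most $t$ coordinate vectors of $\mathbb R^L$, repetitions allowed.

For each triple, let $J$ be the set of items $j\notin H$ with $v_j\le\min_{j'\in H}v_{j'}$ and $w_j\le\hat s/t$. The algorithm maximizes $\sum_{j\in J}v_jx_j$ over $x\in[0,1]^J$ subject to
$$\sum_{j\in J}w_jx_j\le\hat s,\qquad\Big\langle f,\sum_{j\in J}x_ja_j\Big\rangle\le\langle f,\hat\mu\rangle+\beta\hat s\quad\text{for } f\in\mathcal F. \tag{3.3}$$
It forms a set $R'$ by taking each $j\in J$ independently with probability $(1-\varepsilon)x_j$, and adds $H\cup R'$ to the list. This rounding is done three times. The total time is $N^{O(d)}$.

We first identify a good triple. Let $S^*$ be optimal. We may assume that it has more than $k$ items. Let $H$ consist of its $k$ most valuable items, and put $R=S^*\setminus H$ and $s=w(R)$. Some multiple $\hat s$ of the largest risk in $R$ is among those enumerated and satisfies $s\le\hat s\le2s$.

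Take $t$ independent vectors, each equal to $e_l/t$ with probability $a(R)_l/\hat s$ and to $0$ otherwise. Lemma 3.2 shows that some enumerated $\hat\mu$ satisfies
$$|\langle f,\hat\mu-a(R)\rangle|\le\beta\hat s\qquad\text{for } f\in\mathcal F. \tag{3.4}$$
Fix this triple.

Next we bound the value. By (3.4), the indicator vector of $R\cap J$ satisfies (3.3). Every item of $R\cup J$ has value at most $\bar v:=\mathrm{OPT}/k$. Fewer than $t$ items of $R$ lie outside $J$, so $v(R\setminus J)\le\varepsilon\,\mathrm{OPT}$.

The mean $M$ of $v(R')$ is at least $(1-\varepsilon)v(R\cap J)$, and its variance is at most $\bar vM$. By Chebyshev's inequality, with probability at least $3/4$,
$$v(R')\ge M-2\sqrt{\bar vM}\ge(1-\varepsilon)M-\bar v/\varepsilon .$$
Since $\bar v/\varepsilon\le\varepsilon\,\mathrm{OPT}$, this implies $v(H\cup R')\ge(1-4\varepsilon)\mathrm{OPT}$.

Finally we prove feasibility. Apply Lemma 3.2 to the vectors $\mathbf 1\{j\in R'\}\,a_j/\hat s$. By Markov's inequality, with probability at least $3/4$ we have $|\langle f,a(R')-\mathbb Ea(R')\rangle|\le4\beta\hat s$ for all $f\in\mathcal F$. Combining this with (3.3) and (3.4) gives
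$$\langle f,\ a(R')-(1-\varepsilon)a(R)\rangle\le6\beta\hat s\le\tfrac25q\varepsilon s<\tfrac12q\varepsilon s\qquad\text{for } f\in\mathcal F. \tag{3.5}$$
The margin in the last inequality allows the algorithm to replace the entries of the $a_j$ by rational numbers with a small constant relative error.

Taking $f$ to be the all-ones vector in (3.5) shows that $w(R')\le s$. Hence the vectors
$$\mu=a(H)+(1-\varepsilon)a(R),\qquad\mu'=a(H\cup R')$$
satisfy $|\mu|,|\mu'|\le w(S^*)\le B$ and $|\mu'-\mu|\le2s$. Lemma 2.1(1) gives $G(\mu)\ge e^{\varepsilon s}G(a(S^*))\ge q+q\varepsilon s$. By (3.1) and (3.5),
$$G(\mu')\ge q+q\varepsilon s-\tfrac12q\varepsilon s-2\eta s=q.$$

Thus each rounding succeeds with probability at least $1/2$. With probability at least $7/8$, the list contains a feasible set of value at least $(1-4\varepsilon)\mathrm{OPT}$. The selection step of section 2.1 completes the algorithm. □

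**Corollary 3.1.** *For fixed $q$ and $K$ and unbounded $m$, problem (2.1) has a PTAS whenever $\Delta$ is bounded, in particular in cases (a) and (b). For arbitrary $\Delta$ it has an approximation scheme with running time $N^{O(\log N)}$.*

### 3.3 Threshold result for the multivariate gamma distribution.

We now allow arbitrary $\Delta$ and require polynomial time. Define $p_q$ and $\rho$ by
$$P(p_q,K)=q,\qquad\rho=\frac{p_q\,E_1(K)}{\ln(1/q)} .$$
Lemma 2.1 places the feasible sets between two linear constraints:
$$w(S)\le\rho B\ \Longrightarrow\ S\text{ is feasible}\ \Longrightarrow\ w(S)\le B. \tag{3.6}$$

The function $\phi(p)=-\ln P(p,K)$ is strictly convex, with $\phi(0)=0$ and $\phi'(0)=\kappa$. Hence $\rho=\kappa p_q/\phi(p_q)<1$. Suppose that $K\ge-\ln(1-q)$, which means that one standard exponential variable is at most $K$ with probability at least $q$. Then $p_q\ge1$, and so
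$$\rho\le\kappa/\phi(1)\le e^KE_1(K)\le1/K. \tag{3.7}$$

**Theorem 3.3.** *Under (2.2), problem (2.1) has a polynomial-time $(\min\{\rho,1/2\}-\varepsilon)$-approximation algorithm for each fixed $\varepsilon>0$.*

*Proof.* Fix $0<\alpha<\min\{\rho,1/2\}$ and an integer $k$. Let $S^*$ be optimal, and let $H$ consist of its $k$ most valuable items, or of all its items if there are fewer. We claim that either $v(H)\ge\alpha\,\mathrm{OPT}$, or some set has risk at most $\alpha B$ and value at least $(\alpha-1/k)\mathrm{OPT}$.

Suppose that $v(H)<\alpha\,\mathrm{OPT}$. Put $R=S^*\setminus H$ and $s=w(R)$, so that $w(H)+s\le B$. For any $z\in[0,1]$, taking the items of $R$ in decreasing order of $v_j/w_j$ gives a subset $R_z$ with
$$w(R_z)\le zs,\qquad v(R_z)\ge z\,v(R)-\mathrm{OPT}/k .$$
There are three cases.

- If $s\le\alpha B$, take $R$. Its value is at least $(1-\alpha)\mathrm{OPT}\ge\alpha\,\mathrm{OPT}$.
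- If $s>\alpha B$ and $v(R)/s\ge\mathrm{OPT}/B$, take $R_z$ with $z=\alpha B/s$.
- If $s>\alpha B$ and $v(R)/s<\mathrm{OPT}/B$, then $v(H)>(1-s/B)\mathrm{OPT}\ge w(H)\,\mathrm{OPT}/B$. Hence $w(H)<\alpha B$. Take $H\cup R_z$ with $z=(\alpha B-w(H))/s$. Since $(1-z)s\le(1-\alpha)B$, we have $v(H)+zv(R)=\mathrm{OPT}-(1-z)v(R)\ge\alpha\,\mathrm{OPT}$.

This proves the claim.

The algorithm lists all sets of at most $k$ items, among them the feasible set $H$. It also lists a $(1-1/k)$-optimal solution of the ordinary knapsack problem with weights $w_j$ and capacity $\rho B$, which is feasible by (3.6). The gap between $\alpha$ and $\rho$ allows the weights to be rounded up, and the capacity down, to rational numbers. Take $\alpha$ close to $\min\{\rho,1/2\}$ and $k$ large. □

The matching bound uses the exponential time hypothesis (ETH), which says that 3SAT on $n$ variables cannot be solved in time $2^{cn}$ for some $c>0$. Its randomized form says the same of bounded-error algorithms.

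We need the following theorem of Manurangsi [18]. *There is a sequence $\zeta_n\to0$ such that, under ETH, no polynomial-time algorithm, given a graph on $n$ vertices and an integer $k\le n$, distinguishes these two cases: the graph has a $k$-clique; every $k$ vertices span at most $\zeta_n\binom k2$ edges.* The proof is a reduction from 3SAT, so under randomized ETH the theorem covers randomized algorithms.

**Theorem 3.4.** *Fix $q$, $K$, and $\varepsilon\in(0,1-\rho)$. Under randomized ETH, problem (2.1) has no polynomial-time $(\rho+\varepsilon)$-approximation algorithm. This holds in case (c), with unit values, all capacities equal to $K$, and a suitable constant tolerance.*

*Proof.* Since $\rho B/\kappa=p_q$, there is a rational $\tau<B/\kappa$ with $\tau':=(\rho+\varepsilon)\tau>p_q$. Choose $\omega>0$ with $P(\tau',K)<q-2\omega$. Then choose $h>0$ small and an integer $r$ large, so that
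$$P(\tau',K+\sqrt h)+\tau\sqrt h+\frac\tau{hr}<q-2\omega. \tag{3.8}$$

Let a graph and an integer $k$ be given. We may assume that $k$ is large, since bounded $k$ can be handled by enumeration. Each vertex $j$ becomes an item of value $1$ with its own factor $\gamma_j\sim\mathrm{Gamma}(p,1)$, where $p=\tau/k$. For each nonempty independent set $A$ of at most $r$ vertices we introduce the row
$$\sum_{j\in S\cap A}\gamma_j\le K.$$
This instance has polynomial size.

Suppose that $S$ is a $k$-clique. Each row contains at most one of its items, so $S$ fits with probability $P(\tau/k,K)^k$. By (2.3) this tends to $e^{-\tau\kappa}>q$. Hence $\mathrm{OPT}\ge k$.

Now suppose that every $k$ vertices span at most $\zeta_n\binom k2$ edges. Let $S$ have between $(\rho+\varepsilon)k$ and $k$ items, and consider the random set $A=\{j\in S:\gamma_j>h\}$. Since $\mathbb P(\gamma_j>h)\le p/h$,
$$\mathbb P(\#A>r)\le\frac\tau{hr},\qquad\mathbb P(A\text{ spans an edge})\le\frac{\zeta_n\tau^2}{h^2}.$$
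Also $\mathbb E[\gamma_j;\gamma_j\le h]=pP(p+1,h)\le pP(1,h)\le ph$, so
$$\mathbb P\Big(\sum_{j\in S\setminus A}\gamma_j>\sqrt h\Big)\le\tau\sqrt h.$$

Assume that none of these three events occurs and that $S$ fits. Then $A$ is empty or defines a row, and so $\sum_{j\in S}\gamma_j\le K+\sqrt h$. This sum is a gamma variable of shape at least $\tau'$. By (3.8), $S$ fits with probability less than $q-2\omega+\zeta_n\tau^2/h^2$, which is less than $q-\omega$ for large $n$. By monotonicity the same holds for sets of more than $k$ items.

A $(\rho+\varepsilon)$-approximation algorithm therefore returns at least $(\rho+\varepsilon)k$ items in the first case and fewer in the second. This contradicts the theorem of [18]. □

Theorems 3.3 and 3.4, together with (3.7), give the following.

**Corollary 3.2.** *Assume randomized ETH. If $\rho\le1/2$, and in particular if $K\ge\max\{2,-\ln(1-q)\}$, then the supremum of the polynomial-time approximation ratios for (2.1) under (2.2) is exactly $\rho$.*

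When $\rho>1/2$ we have shown only that the supremum lies in $[1/2,\rho]$.

### 3.4 Hardness results for other distributions and for large capacities.

The following theorem shows that Corollary 3.1 depends on the gamma distribution and on (2.2). As before, a zero parameter stands for a zero size.

**Theorem 3.5.** *Fix $q$, and let all sizes be independent and all values equal to $1$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, the following hold.*

1. *There is no PTAS for sizes $\mathcal N(\mu_{ij},\lambda\mu_{ij})$, for sizes $\mathrm{Pois}(\lambda_{ij})$, or for sizes $\mathrm{Bin}(n_{ij},\pi)$. This is so even if $\lambda>0$ and $\pi\in(0,1)$ are fixed and all capacities equal a fixed $W\ge1$.*
2. *In case (a) with fixed $K$, there is no fully polynomial-time approximation scheme.*
3. *In case (a) without (2.2), there is no polynomial-time $n^{-1+\varepsilon}$-approximation algorithm for any $\varepsilon>0$.*

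*Proof.* There is an $\varepsilon_0>0$ such that, for graphs of maximum degree $3$, it is $\mathcal{NP}$-hard to distinguish independence number at least $k$ from at most $(1-\varepsilon_0)k$ (see [2, 7]). We may assume that $k$ is large.

Take one item for each vertex and one row for each edge. Add rows with a single item until every item lies in exactly three rows. Give each item the parameter $t$ in its own rows and $0$ elsewhere. Here $t$ is the mean, the number of trials, or the shape, according to the distribution. Let $e^{-\phi(t)}$ be the probability that a size with parameter $t$ respects the capacity. A set of $s$ vertices that spans $e$ edges has negative log-probability
$$3s\,\phi(t)+e\,\big(\phi(2t)-2\phi(t)\big). \tag{3.9}$$

1. As $t\to0$, the ratio $\phi(2t)/\phi(t)$ tends to $\infty$ in the normal case and to $2^{\lfloor W\rfloor+1}\ge4$ in the Poisson case. Choose a rational $t$ with $(1-\varepsilon)B\le3k\phi(t)\le B$. Then independent $k$-sets are feasible, and (3.9) is at least $(3s+e)\phi(t)$.

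If $s\ge(1-\varepsilon)k$ and (3.9) is at most $(1+\varepsilon)B$, it follows that $e=O(\varepsilon k)$. Deleting one end of each edge leaves an independent set of size $(1-O(\varepsilon))k$. So a PTAS would solve the gap problem.

In the binomial case take $t=\lfloor W\rfloor$. Then $\phi(t)=0<\phi(2t)$, so independent sets are feasible, and the same bound on (3.9) forces $e=O(1)$.

2. Use scale $1$ and capacity $K$. Two sizes in $(K/2,K]$ fit separately but not together. Hence, as $t\to0$,
$$\phi(2t)-2\phi(t)\ge P(t,K)^2-P(2t,K)\ge\big(P(t,K)-P(t,K/2)\big)^2=\Omega(t^2).$$
Choose $t=\Theta(1/k)$ with $B-k^{-3}\le3k\phi(t)\le B$. Independent $k$-sets are feasible, while for any other $k$-set the value (3.9) is at least $B+\Omega(k^{-2})$. A fully polynomial scheme with $\varepsilon<1/k$ and $\omega=k^{-3}$ would decide whether an independent $k$-set exists.

3. Take an arbitrary graph, with one row for each edge, shape $t$, scale $1$, and capacity $3t/2$. By Chebyshev's inequality, an independent set overflows with probability at most $4n^2/t$, and any other set fits with probability at most $8/t$. Let $t$ be a large multiple of $n^2$. Then the feasible sets, at level $q$ and also at level $q/2$, are exactly the independent sets. Approximating the independence number within $n^{1-\varepsilon}$ is $\mathcal{NP}$-hard [21]. □

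## 4 Numerical examples.

If $p_q$ is an integer, then $q=1-e^{-K}\sum_{k<p_q}K^k/k!$, and $\rho$ can be obtained from a table of $E_1$. Table 1 lists five such cases, all covered by Corollary 3.2.

*Table 1: The polynomial-time threshold for arbitrary sharing of factors*

| $K$ | $p_q$ | $q$ | $\rho$ |
|---|---|---|---|
| 2 | 1 | 0.865 | 0.336 |
| 3 | 1 | 0.950 | 0.256 |
| 4 | 2 | 0.908 | 0.079 |
| 5 | 1 | 0.993 | 0.170 |
| 5 | 2 | 0.960 | 0.056 |

To interpret the second line, consider projects whose consumption is $\mathrm{Gamma}(0.01,1)$ and resources of capacity $3$, with $q=1-e^{-3}$. If all projects use one common resource, we can accept $100$ of them. If no two share a resource, we can accept about $384$. As the shape tends to $0$, the ratio of these numbers tends to $\rho$. The proof of Theorem 3.4 shows that, under randomized ETH, no polynomial-time algorithm can tell whether a large pool of such projects contains a selection of the second kind, or whether every large selection behaves almost like the first.
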